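# A Dichotomy for MAP in Bayesian and Markov Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded treewidth makes most inferences in graphical models easy, but not marginal MAP. This article determines which families of potentials are responsible. It covers every family of strictly positive potentials over any finite set of states, and every family of non-negative potentials that includes soft evidence. If the family can build a network with a cyclic symmetry of large prime order that no optimal explanation shares, then MAP is NP-complete at some fixed treewidth. Otherwise MAP is solved exactly, at every fixed treewidth, in time $n^{O(\log n)}b^{O(1)}$, where $n$ is the number of query variables and $b$ is the input size. The algorithm propagates and prunes lists of partial explanations.

**Keywords:** Bayesian and Markov networks, marginal MAP, treewidth, complexity dichotomy.

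## 1. Introduction

The (marginal) MAP problem asks for the most probable states of some variables of a graphical model, when some others are observed and the rest are summed out. Pure summation and pure maximisation both take polynomial time at bounded treewidth. MAP, however, is NP-complete already in trees of ternary variables (de Campos, 2020). That proof, like its predecessors, encodes a hard problem in carefully tuned parameters. In the experiments of the same paper, a list-pruning algorithm solved random MAP instances on Boolean trees while keeping only a handful of candidates. This suggests asking which *parameters* make MAP hard once the graph is simple. We answer the question, up to the difference between polynomial and quasi-polynomial time.

We use standard notions of treewidth and NP-completeness. Bold letters denote tuples, $b$ is the input size in bits, and $n\ge 2$ is the number of query variables.

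**Definition 1** *Let $D$ be a finite set of states and $\mathcal F$ a finite or infinite family of potentials $D^j\to\mathbb Q_{\ge0}$ of any arities. An $\mathcal F$-network consists of variables over $D$ and a list of potentials from $\mathcal F$, each given as a table and applied to a tuple of variables (repetitions are allowed). Its treewidth is that of the graph joining variables that share a potential. Given query variables $\mathbf X$ and evidence $\mathbf e$ on some other variables, the marginal $G(\mathbf x)$ is the product of the potentials at $\mathbf x$ and $\mathbf e$, summed over the remaining (hidden) variables.*

A Bayesian network with tables in $\mathcal F$ is an $\mathcal F$-network, and then $G(\mathbf x)=p(\mathbf x,\mathbf e)$. Conversely, up to a known constant factor, an $\mathcal F$-network is a Bayesian network with uniform roots and one observed child per potential, of treewidth larger by at most one. Products of marginals are marginals. So are the results of identifying, fixing or summing out query variables.

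**Definition 2** *Decision-MAP($\mathcal F$)-$w$ receives an $\mathcal F$-network of treewidth at most $w$, query variables, evidence and a rational $r$, and asks whether $\max_{\mathbf x}G(\mathbf x)>r$.*

The version with conditional probabilities is equivalent, since $\sum_{\mathbf x}G(\mathbf x)$ can be computed in polynomial time.

**Definition 3** *$\mathcal F$ is frustrated if there are a prime $k>|D|$, a marginal $G\not\equiv0$ (of any treewidth) and a permutation $\sigma$ of its query variables with $\sigma^k=\mathrm{id}$, such that $G$ is invariant under $\sigma$ but no maximiser of $G$ is.*

We call $\mathcal F$ *positive* if its tables contain no zero, as in Markov networks written in exponential form. We say that $\mathcal F$ *has soft evidence* if, for every state $a$, it contains a strictly positive unary potential whose only maximiser is $a$. In that case the other potentials may contain zeros.

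**Theorem 4** *Let $\mathcal F$ be positive or have soft evidence.*

1. *If $\mathcal F$ is frustrated, then Decision-MAP($\mathcal F$)-$w$ is NP-complete for some $w$.*
2. *Otherwise, for every fixed $w$, an optimal explanation and its exact value can be computed in deterministic time $n^{O(\log n)}b^{O(1)}$.*

The two conclusions exclude each other unless all of NP can be solved in quasi-polynomial time. Table 1 places the theorem among earlier results.

Table 1: Complexity of MAP according to the graph and the potentials.

| Graph | States | Potentials | Result | Reference |
|---|---|---|---|---|
| any | 2 | any | NP$^{\text{PP}}$-complete | Park and Darwiche (2004) |
| polytree, $w=2$ | 2 | any | NP-complete | Park (2002) |
| tree | 3 | any | NP-complete | de Campos (2020) |
| every fixed $w$ | fixed | any | FPTAS | de Campos (2011) |
| some fixed $w$ | fixed | any frustrated family | NP-complete | Theorem 6 |
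| every fixed $w$ | fixed | unfrustrated; positive or with soft evidence | exact, quasi-polynomial | Theorem 17 |

Classifications by potentials are known for the two pure tasks on unrestricted graphs: for summation (Cai et al., 2011) and for maximisation (Thapper and Živný, 2016; Kolmogorov et al., 2017). We borrow algebraic tools from the latter works, but their algorithms do not apply. They solve a linear program that lists the table of each term of the objective, and the logarithm of a marginal is a single term on all $n$ variables.

One special case does follow from classical results, even in polynomial time. Log-supermodular potentials on a distributive lattice have log-supermodular marginals (Ahlswede and Daykin, 1978), which can be maximised by submodular minimisation (Grötschel et al., 1981). Theorem 4 assumes no order on the states.

Sections 2 and 3 prove hardness and give examples. Sections 4 and 5 contain the main new argument: without frustration, near-optimal explanations can cross a small separator in only few ways, at every level of precision. Section 6 turns this into an algorithm.

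## 2. Hardness of Decision-MAP($\mathcal F$)-$w$

A *polymorphism* of a set of relations on $D$ is an operation $D^k\to D$ that, applied coordinatewise, preserves each relation. An operation is *cyclic* if rotating its arguments does not change it. We use two known facts about a set $\Gamma$ of relations that contains all singletons $\{a\}$.

- If $\Gamma$ has no cyclic polymorphism of some prime arity $k>|D|$, then there are disjoint non-empty $B_0,B_1\subseteq D$ such that every polymorphism preserves $B_0\cup B_1$ and acts on the two classes as a projection. This combines Barto and Kozik (2012, Theorem 4.1) with Bulatov and Jeavons (2001).
- A relation preserved by all polymorphisms of $\Gamma$ is definable from $\Gamma$ and equality by conjunction and existential quantification (Geiger, 1968; Bodnarchuk et al., 1969).

In this section networks may also use the indicators of equality and of single states. These are removed at the end by merging variables and by adding evidence, where a merged variable is queried if one of its parts was. This preserves a positive optimal value and does not increase the treewidth.

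**Lemma 5** *Let $\mathcal F$ be frustrated. There are disjoint non-empty $B_0,B_1\subseteq D$ such that, for every non-empty $R\subseteq\{0,1\}^j$, there are a function $N_R:D^j\to\mathbb Z_{\ge0}$ and rationals $\gamma>0$ and $\kappa<1$ with the following properties. The support of $N_R$ is $\hat R=\bigcup_{\mathbf i\in R}B_{i_1}\times\dots\times B_{i_j}$. For every $t$, one can build a network of size $O(t)$ and treewidth $O(1)$ with marginal $\gamma^t(N_R+O(\kappa^t))$.*

**Proof** Let $\Gamma$ consist of the singletons and the sets of maximisers of all non-zero marginals. Take $G,\sigma,k$ from Definition 3 and a maximiser $\mathbf x$. A cyclic polymorphism of arity $k$ would map $\mathbf x,\sigma\mathbf x,\dots,\sigma^{k-1}\mathbf x$ to an invariant maximiser. So none exists, and the first fact gives $B_0,B_1$.

All polymorphisms preserve $\hat R$, so the second fact defines it by a formula $\exists\mathbf z\,\Phi(\mathbf x,\mathbf z)$. Replace each conjunct of $\Phi$ by the marginal or indicator it came from. Let $H$ be their product and $\gamma$ the product of their maxima. Then $H=\gamma$ where $\Phi$ holds, and $H\le\kappa\gamma$ elsewhere for some $\kappa<1$. Take $t$ copies of $H$ that share only $\mathbf x$ and $\mathbf z$, and sum out $\mathbf z$. The claim holds with $N_R(\mathbf x)=|\{\mathbf z:\Phi(\mathbf x,\mathbf z)\}|$. ■

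Isolating maximisers by powering is familiar from approximate counting (Bulatov and Hedayaty, 2012). The difficulty left is that we do not control the non-zero values of $N_R$, while hardness at bounded treewidth needs exponential precision.

**Theorem 6** *If $\mathcal F$ is any frustrated family, then Decision-MAP($\mathcal F$)-$w$ is NP-complete for some $w$.*

**Proof** Variable elimination evaluates $G(\mathbf x)$, so the problem is in NP. As in de Campos (2020), we reduce from partition (Garey and Johnson, 1979) through a concave quadratic. Let $v_1,\dots,v_m$ be positive integers with sum $2V$.

*A circuit.* Take query bits $x_1,\dots,x_m$ and hidden non-negative integers $z_1,\dots,z_m$, where $z_i$ has as many bits as $v_i$. Accept if $z_i\le v_i$ for all $i$, exactly one $i$ with $x_i=1$ has $z_i>0$, and exactly one $i$ with $x_i=0$ has $z_i>0$. The number of accepted $\mathbf z$ is
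$$\mathrm{count}(\mathbf x)=\Big(\sum_{i:\,x_i=1}v_i\Big)\Big(\sum_{i:\,x_i=0}v_i\Big).$$
Its maximum is $V^2$ if an even partition exists, and at most $V^2-1$ otherwise. The test reads $x_1,z_1,x_2,z_2,\dots$ once with constant memory. It is therefore computed by a chain of constant-size circuits of AND and NOT gates.

*Balanced constraints.* Give every wire $u$ a partner $\bar u$ carrying its negation, so that NOT exchanges partners. Impose the following constraints.

- For each input, impose $u\ne\bar u$ and also $\bar u\ne u$.
- For each AND gate with inputs $u_1,u_2$, and each of the four choices $p\in\{u_1,\bar u_1\}$, $q\in\{u_2,\bar u_2\}$, create new partners $g,\bar g$ with $g=p\wedge q$ and $\bar g=\bar p\vee\bar q$. One of these is the gate's output.
- For the final output $o$, impose $o=1$ and $\bar o=0$.

Solutions correspond bijectively to accepted inputs. Partners have the same number $d_u=d_{\bar u}\ge1$ of occurrences. Moreover, for each relation, the multiset of tuples taken by its constraints is the same in all solutions.

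*The network.* Suppose first that the functions $N_R$ are available as potentials. Create a variable $X_u$ for each wire, queried if $u$ or $\bar u$ is a query bit and hidden otherwise. For each constraint with relation $R$, apply $N_R$ to fresh hidden variables. Join each of these to the corresponding $X_u$ by a path of $L$ copies of $N_=$.

The matrix $N_=$ consists of two positive blocks. By the Perron–Frobenius theorem, for $a,a'\in B_i$,
$$(N_=^L)(a,a')=\mu_i^L\,\alpha(a)\,\alpha'(a')\,\big(1+2^{-\Omega(L)}\epsilon_{a,a'}\big),\qquad |\epsilon_{a,a'}|\le1,$$
with fixed positive algebraic numbers $\mu_i,\alpha(a),\alpha'(a')$. All other entries vanish.

Sum out everything except the $X_u$. The result is zero unless the classes $i(u)$ of the values $X_u$ form a solution. In that case, up to a relative error exponentially small in $L$, it equals
$$\prod_u\big(\mu_{i(u)}^L\,\alpha(X_u)\big)^{d_u}$$
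times one positive factor per constraint. That factor depends only on the relation and the Boolean tuple it takes, so the product of these factors is the same in all solutions.

Now sum each hidden $X_u$ over its class, and maximise each queried $X_u$ over its class. Partners have the same degree and status and lie in opposite classes. Each pair therefore contributes a factor that is independent of the solution. Up to the same relative error, the optimal value is $A\cdot\max_{\mathbf x}\mathrm{count}(\mathbf x)$. For polynomial $L$, the number $A$ is at least $2^{-\mathrm{poly}}$ and can be computed to polynomially many significant bits in polynomial time.

Finally, replace each $N_R$ by its network from Lemma 5 and divide by the known factors $\gamma^t$. This adds an error of at most $2^{\mathrm{poly}-\Omega(t)}$. For suitable polynomials $L$ and $t$, the optimum is at least $A(V^2-\frac14)$ on yes-instances and at most $A(V^2-\frac34)$ on no-instances. A rational close to $A(V^2-\frac12)$, multiplied by the factors $\gamma^t$, serves as threshold. The network is a chain of bounded stages with subdivided edges and bounded-width gadgets, so its treewidth depends only on $\mathcal F$. ■

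## 3. Frustration of Positive Families

For positive families, frustration means that two variables can be made to prefer disagreement.

**Proposition 7** *A positive family is frustrated if and only if some marginal $G$ on two variables and some states $a,a'$ satisfy $G(a,a')G(a',a)>\max_{d\in D}G(d,d)^2$.*

**Proof** For a frustrated family, apply Lemma 5 to $R=\{01,10\}$ with large $t$. The support of $N_R$ shows that removing the indicators neither merges nor fixes the two query variables.

Conversely, put $H(x,y)=G(x,y)G(y,x)$ on each edge of a cycle of $k$ query variables, with $k$ an odd prime. Alternating $a$ and $a'$ gives the value $H(a,a')^{k-1}H(a,a)$. Since $H(a,a)>0$, for large $k$ this beats every constant assignment. ■

We give one example on each side.

**Proposition 8** *For $|D|\ge3$ and rational $\theta>1$, the single attractive Potts potential, equal to $\theta$ on equal states and to $1$ otherwise, is frustrated.*

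**Proof** We adapt the idea behind the hardness of multiway cut (Dahlhaus et al., 1994). Take a path $X,Y,Z,X'$ with $Y,Z$ hidden. Assign to these variables the pairs of states $\{1,2\},\{2,3\},\{3,1\},\{1,2\}$, and give each variable $t$ observed neighbours in each state of its pair. As $t$ grows, $\theta^{-4t}G$ tends to zero outside $\{1,2\}^2$. On $\{1,2\}^2$ it tends to
$$\begin{pmatrix}1+3\theta&3+\theta\\ \theta(3+\theta)&1+3\theta\end{pmatrix}.$$
Since $\theta(3+\theta)^2-(1+3\theta)^2=(\theta-1)^3>0$, Proposition 7 applies. ■

Now let $D$ be any finite lattice, distributive or not. A function $H$ is *log-supermodular* if $H(\mathbf x)H(\mathbf y)\le H(\mathbf x\wedge\mathbf y)H(\mathbf x\vee\mathbf y)$. Fix a positive weight $\pi$ with
$$|D|^2\pi(a)\pi(a')\le\pi(a\wedge a')\pi(a\vee a')\quad\text{for incomparable }a,a'.$$
For instance, take $\pi(a)=|D|^{2^{h(a)+1}}$, where $h(a)$ is the height of $a$.

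**Proposition 9** *The family of all potentials $H(x_1,\dots,x_j)\pi(x_1)\cdots\pi(x_j)$, with $H$ positive and log-supermodular, is not frustrated.*

**Proof** By Proposition 7, it suffices that all marginals are log-supermodular. Products and evidence preserve this property. So we only need to show that it passes from $H(\mathbf x,a)$ to $\sum_aH(\mathbf x,a)\pi(a)$. Fix $\mathbf x,\mathbf y$ and put
$$\mu(a)=H(\mathbf x\wedge\mathbf y,a)\pi(a),\qquad \phi(a)=\frac{H(\mathbf x,a)}{H(\mathbf x\wedge\mathbf y,a)},\qquad \psi(a)=\frac{H(\mathbf y,a)}{H(\mathbf x\wedge\mathbf y,a)}.$$
Both $\phi$ and $\psi$ are non-decreasing, and $H(\mathbf x\vee\mathbf y,a)\pi(a)\ge\mu(a)\phi(a)\psi(a)$. It remains to show that
$$\sum\mu\sum\mu\phi\psi-\sum\mu\phi\sum\mu\psi=\sum_{\{a,a'\}}\mu(a)\mu(a')\big(\phi(a)-\phi(a')\big)\big(\psi(a)-\psi(a')\big)$$
is non-negative. Comparable pairs give non-negative terms. The term of an incomparable pair is in absolute value at most $|D|^{-2}$ times the term of $\{a\wedge a',a\vee a'\}$, and there are fewer than $|D|^2$ such pairs. ■

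## 4. Structure of Unfrustrated Families

From now on $\mathcal F$ is not frustrated, and it is positive or has soft evidence. The first two lemmas carry over to marginals the cores of Thapper and Živný (2016) and the cyclic fractional polymorphisms of Kozik and Ochremiak (2015).

**Lemma 10** *There is $C\subseteq D$ such that every marginal has a maximiser with all values in $C$, and every $a\in C$ is the only maximiser within $C$ of some strictly positive unary marginal $G_a$.*

**Proof** With soft evidence, take $C=D$. For positive $\mathcal F$, take a minimal $C$ with the first property. For $a\in C$, minimality gives a marginal all of whose maximisers with values in $C$ use $a$. Choose such a maximiser with the fewest occurrences of $a$. Leave one occurrence free and turn all other coordinates into evidence. The result is the required $G_a$. ■

All explanations below take values in $C$. We assume $|C|\ge2$, as otherwise there is nothing to search.

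**Lemma 11** *For every prime $k>|D|$ there is a probability distribution $\omega$ on cyclic operations $C^k\to C$ such that every $f=-\ln G$, with $G$ a marginal, satisfies*
$$\mathbb E_{c\sim\omega}\,f\big(c(\mathbf x^1,\dots,\mathbf x^k)\big)\le\frac1k\sum_{j}f(\mathbf x^j).\tag{1}$$

**Proof** A *test* is a marginal together with tuples $\mathbf x^1,\dots,\mathbf x^k$ on which it is positive. Its *excess* at $c$ is $f(c(\mathbf x^1,\dots,\mathbf x^k))-\frac1k\sum_jf(\mathbf x^j)$. Let $\mathcal C$ be the finite set of cyclic operations with finite excess in all tests.

Suppose that no $\omega$ exists. By compactness and the minimax theorem, some positive combination of finitely many tests has positive excess at every $c\in\mathcal C$. For each cyclic $c\notin\mathcal C$, add with a small weight a test with infinite excess at $c$. The inequalities are strict, so we may take all weights $\lambda_T$ to be positive integers.

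Define a marginal with one query variable for each element of $C^k$, so that its assignments are operations $g$:
$$Q(g)=\prod_T\prod_{i=0}^{k-1}G_T\big(g(\mathbf x_T^{1+i},\dots,\mathbf x_T^{k+i})\big)^{\lambda_T},$$
with superscripts taken modulo $k$. It is invariant under rotating the arguments of $g$. By the choice of weights, the first projection has a larger value than every cyclic operation on $C$.

But $\mathcal F$ is not frustrated, so $Q$ has an invariant maximiser. Identifying the variables in each orbit and using Lemma 10, we may take its values in $C$. It is then a cyclic operation on $C$, a contradiction. ■

Put $\tau_a(x)=\ln(G_a(a)/G_a(x))$. On $C$ this function is finite, non-negative and zero only at $a$, and it satisfies (1). Hence $c(a,\dots,a)=a$ for every $c$ in the support of $\omega$. Markov's inequality also gives $\Pr[c(a',a,\dots,a)\ne a]=O(1/k)$.

Fix an integer $s$, which will be $|D|^{w+1}$. Then fix a prime $k>\max(|D|,s^2)$ so large that, by a union bound, the support of $\omega$ contains an operation $c_0$ with
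$$c_0(x_1,\dots,x_k)=a\quad\text{whenever at most one }x_j\text{ differs from }a.\tag{2}$$
Such operations are called near-unanimity operations. Dalmau et al. (2018) relate them to finite-valued optimisation. Let $1/\beta$ be the least positive probability in $\omega$. Hidden constants below depend only on $\mathcal F$ and $s$.

Fix a marginal $G$ on $n$ variables with maximum $G^*>0$. For a set $W$ of query variables and $\xi\in C^W$, define the *gaps*
$$f(\mathbf x)=\ln\frac{G^*}{G(\mathbf x)}\in[0,\infty],\qquad g_W(\xi)=\min\{f(\mathbf x):\mathbf x\in C^n,\ \mathbf x_W=\xi\}.$$
Since $f\ge0$, inequality (1) gives, for every $c$ in the support,
$$f\big(c(\mathbf x^1,\dots,\mathbf x^k)\big)\le\beta\max_jf(\mathbf x^j).\tag{3}$$
The next lemma is a quantitative form of the interpolation argument of Baker and Pixley (1975).

**Lemma 12** *With $P=\beta^{\lceil2k\ln n\rceil}=n^{O(1)}$, every $\mathbf x\in C^n$ satisfies $f(\mathbf x)\le P\max_{|W|<k}g_W(\mathbf x_W)$.*

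**Proof** If $|W|\ge k$, split $W$ into $k$ nearly equal parts $W_j$. Let $\mathbf y^j$ have least gap among the tuples that agree with $\mathbf x$ on $W\setminus W_j$. By (2), $c_0(\mathbf y^1,\dots,\mathbf y^k)$ agrees with $\mathbf x$ on $W$. By (3),
$$g_W(\mathbf x_W)\le\beta\max_jg_{W\setminus W_j}(\mathbf x_{W\setminus W_j}).$$
Start from the set of all variables and iterate. Each step multiplies $|W|$ by at most $1-1/(2k)$. ■

A subset of $C^W$ is *closed* if all operations in the support of $\omega$ preserve it. A *link* is a closed set with two elements. Whenever the variables are split into a left and a right side, $\xi\bowtie\xi'$ denotes the tuple that follows $\xi$ on the left and $\xi'$ on the right. A *rectangle* is a product of a set of left tuples and a set of right tuples.

**Lemma 13**

1. *If the elements of a link are named $0$ and $1$, then $\mathbb E\,c(i_1,\dots,i_k)=\frac1k\sum_ji_j$ for all $i_1,\dots,i_k\in\{0,1\}$.*
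2. *The links inside a closed set $Q$ form a connected graph on $Q$.*
3. *A closed set $Q$ that is not a rectangle contains a link $\{\eta^0,\eta^1\}$ with $\eta^1\bowtie\eta^0\notin Q$.*

**Proof** For $\xi\in C^W$, the function $\tau_\xi(\eta)=\sum_i\tau_{\xi_i}(\eta_i)$ satisfies (1) and vanishes only at $\xi$. Applying (1) to these functions for the two elements of a link gives the two inequalities of part 1.

For part 2, map each $\eta\in Q$ to the vector $(\tau_\xi(\eta))_{\xi\in Q}$. Add the non-negative orthant to the convex hull of these vectors. Each vector is the only one with a zero in its own coordinate, so these vectors are exactly the vertices of the resulting polyhedron. The graph of vertices and bounded edges of a pointed polyhedron is connected. The two ends of a bounded edge are the minimisers on $Q$ of some non-negative combination of the $\tau_\xi$. By (1) and the closedness of $Q$, they form a link.

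For part 3, let $N(u)=\{y:(u,y)\in Q\}$. The left projection of $Q$ is closed, and $N$ is not constant on it. By part 2, it contains a link $\{u^0,u^1\}$ with $N(u^0)\not\subseteq N(u^1)$. The set $N(u^0)\cup N(u^1)$ is closed. So it contains a link $\{y^0,y^1\}$ with $y^1\in N(u^1)$ and $y^0\in N(u^0)\setminus N(u^1)$.

Put $\eta^i=(u^i,y^i)$ and apply an operation in the support to a sequence of these two tuples. The result is some $(u^i,y^j)\in Q$, and $i\le j$ because $(u^1,y^0)\notin Q$. By part 1, $i$ and $j$ have the same expectation. Hence they are always equal, and $\{\eta^0,\eta^1\}$ is a link. ■

## 5. Near-Optimal Explanations Have Small Covers

Split the query variables into a left and a right side, and assume that $G$, as a matrix indexed by the two sides, has rank at most $s$. Put $\ell=s^2$.

A *$t$-conflict* is a pair of distinct tuples $\xi^0,\xi^1\in C^W$, with $|W|<k$, such that $g_W(\xi^1\bowtie\xi^0)>t$. Sets $Q_p\subseteq C^{W_p}$, $p=1,\dots,\ell$, are *$t$-independent* if for every choice of $\xi_p\in Q_p$ there is $\mathbf x$ with $f(\mathbf x)\le t$ and $\mathbf x_{W_p}=\xi_p$ for all $p$.

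The key point is that the costs of independent conflicts add up, and that additivity forces high rank.

**Lemma 14** *There is a constant $K_1\ge1$ such that, for $0<t\le1/K_1$, no $\ell$ links that are $K_1t$-conflicts can be $t$-independent.*

**Proof** Suppose that such links $\{\eta_p^0,\eta_p^1\}$ exist. The constants in $O(t)$ below do not depend on $K_1$.

Let $\mathcal O\subseteq C^n$ be the least closed set containing $2^\ell$ witnesses of independence. Two coordinates that are equal in all witnesses are equal throughout $\mathcal O$, so $|\mathcal O|$ is bounded by a constant. Every element is thus obtained by boundedly many operations, and (3) gives $f=O(t)$ on $\mathcal O$.

Since links are closed, each $\mathbf x\in\mathcal O$ has bits $\lambda_p(\mathbf x)$ defined by $\mathbf x_{W_p}=\eta_p^{\lambda_p(\mathbf x)}$. Every vector of bits occurs. For $\mathbf x,\mathbf x'\in\mathcal O$ define
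$$\rho(\mathbf x,\mathbf x')=f(\mathbf x\bowtie\mathbf x')+f(\mathbf x'\bowtie\mathbf x),\qquad m_p=\min\{\rho(\mathbf x,\mathbf x'):\lambda_p(\mathbf x)\ne\lambda_p(\mathbf x')\}.$$
Then $\rho$ is symmetric and non-negative, and it satisfies (1) as a function of pairs. Also $\rho(\mathbf x,\mathbf x)=O(t)$ and $K_1t<m_p\le\infty$. For every $\mathbf o\in\mathcal O^{k-1}$,
$$\mathbb E\,\rho\big(c(\mathbf x,\mathbf o),c(\mathbf x',\mathbf o)\big)\le\rho(\mathbf x,\mathbf x')/k+O(t).\tag{4}$$

Let $h_{c,p}(j)$ be the output of $c$ on link $p$ for the input $1^j0^{k-j}$, so $h_{c,p}(0)=0$ and $h_{c,p}(k)=1$. Say that $\mathbf o$ has *level* $j$ at $p$ if its $p$-th bits read $1^j0^{k-1-j}$, where $0\le j<k$. By cyclicity, bit $p$ of $c(\mathbf x,\mathbf o)$ is then $h_{c,p}(j+\lambda_p(\mathbf x))$. The levels at different $p$ can be chosen freely.

*Step 1: if $m_p<\infty$, then $h_{c,p}$ changes value exactly once, for every $c$ in the support.* Apply (4) to a pair attaining $m_p$, once for each of the $k$ levels at $p$, and add up. This gives
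$$m_p\,\mathbb E[\text{number of changes of }h_{c,p}]\le m_p+O(t).$$
There is always at least one change. A second change for some $c$ would give $m_p/\beta=O(t)$, which is false for large $K_1$.

*Step 2: a pair that differs in two bits $p\neq q$ has $\rho\ge m_p+m_q-O(t)$.* Let $m$ be the least $\rho$ of such a pair. We may assume that $m$ is finite, and then so are $m_p$ and $m_q$. Apply (4) to a pair attaining $m$, with independent uniform levels at $p$ and $q$. By Step 1, for each $c$ the two outputs differ in each of these bits with probability $1/k$, independently. Therefore
$$\frac1k\Big(1-\frac1k\Big)(m_p+m_q)+\frac m{k^2}\le\frac mk+O(t),$$
which is the claim.

*Step 3: tight pairs.* For $p\neq q$, and whenever the costs that appear are finite, put
$$F_p(\mathbf x,\mathbf x')=\rho(\mathbf x,\mathbf x')-m_p\big(\lambda_p(\mathbf x)-\lambda_p(\mathbf x')\big),$$
$$F_{pq}(\mathbf x,\mathbf x')=F_p(\mathbf x,\mathbf x')-m_q\big(\lambda_q(\mathbf x')-\lambda_q(\mathbf x)\big).$$
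These functions satisfy (1) by Lemma 13(1). They are at least $-O(t)$ by the definition of $m_p$ and Step 2. Hence, if one of them is $O(t)$ on $k$ pairs, it is $O(t)$ on the image of those pairs under $c_0$.

Call $(\mathbf z^1,\mathbf z^0)$ *$p$-tight* if $\lambda_p(\mathbf z^i)=i$, the other bits of the two points agree, and $\rho(\mathbf z^1,\mathbf z^0)\le m_p+O(t)$. Such a pair exists with any prescribed values of the other bits. This is trivial if $m_p=\infty$.

Otherwise, choose $j_p$ with $h_{c_0,p}(j_p)=0$ and $h_{c_0,p}(j_p+1)=1$. Apply $c_0(\cdot,\mathbf o)$ to a pair attaining $m_p$, ordered so that $F_p=0$. Here $\mathbf o$ has level $j_p$ at $p$, and all its members carry the prescribed other bits. By (2) the outputs carry those bits too, and $F_p$ remains $O(t)$.

*Step 4: points that attain the bounds simultaneously.* Choose $j_p$ as above for every $p$. Rotating the input of level $j_p$ gives bits for the $k-1$ arguments other than the $p$-th, under which $c_0$ copies its $p$-th argument on link $p$. Call these the *filling* of $p$.

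For each $p\le\ell$, choose a $p$-tight pair $(\mathbf z_p^1,\mathbf z_p^0)$ whose bit $q\ne p$ is the one that the filling of $q$ requires in argument $p$. For $\ell<j\le k$, choose a point $\mathbf z_j$ with the bits that the fillings require in argument $j$. Let
$$\mathbf x^0=c_0(\mathbf z_1^0,\dots,\mathbf z_\ell^0,\mathbf z_{\ell+1},\dots,\mathbf z_k),$$
and obtain $\mathbf x^p$ by replacing $\mathbf z_p^0$ with $\mathbf z_p^1$. All bits of $\mathbf x^0$ are zero, and $\mathbf x^p$ has a one only in bit $p$.

For distinct $p,q\ge1$, the pair $(\mathbf x^p,\mathbf x^q)$ is the image under $c_0$ of $(\mathbf z_p^1,\mathbf z_p^0)$, $(\mathbf z_q^0,\mathbf z_q^1)$ and pairs of equal points. On all of these $F_{pq}=O(t)$. Step 3, applied to $F_{pq}$ and likewise to $F_p$, gives
$$\rho(\mathbf x^p,\mathbf x^q)=m_p+m_q+O(t),\qquad\rho(\mathbf x^p,\mathbf x^0)=m_p+O(t).$$
If a cost in one of these equations is infinite, both sides are infinite.

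*Step 5: rank.* For $0\le p,q\le\ell$, let
$$H_{pq}=e^{-\rho(\mathbf x^p,\mathbf x^q)}=G(\mathbf x^p\bowtie\mathbf x^q)\,G(\mathbf x^q\bowtie\mathbf x^p)/(G^*)^2.$$
This is an entrywise product of two matrices of rank at most $s$, so its rank is at most $s^2=\ell$.

For each $p\ge1$, subtract $e^{-m_p}$ times row $0$ from row $p$, and do the same for columns. By Step 4, the result is within $O(t)$, entrywise, of
$$\mathrm{diag}\big(1,\ 1-e^{-2m_1},\ \dots,\ 1-e^{-2m_\ell}\big).$$
Since $m_p>K_1t$ and $K_1t\le1$, these diagonal entries are at least $K_1t/2$. For large $K_1$ the matrix is strictly diagonally dominant. Its rank is then $\ell+1$, a contradiction. ■

**Lemma 15** *There is a constant $K_2\ge1$ such that, for $0<\delta\le1/K_2$, no $\ell$ pairs that are $K_2\delta$-conflicts can be $\delta$-independent.*

**Proof** Let $K_2=K_1(\beta K_1)^{\ell|C|^k}$, and suppose that such pairs exist. Start with $Q_p=\{\xi_p^0,\xi_p^1\}$ and $t=\delta$. Apply the following rules as long as possible.

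(a) If an operation in the support maps elements of $Q_p$ to a tuple outside $Q_p$, add that tuple and multiply $t$ by $\beta$.

(b) If a link $\{\eta^0,\eta^1\}\subseteq Q_p$ has $\eta^1\bowtie\eta^0\notin Q_p$ and $g_{W_p}(\eta^1\bowtie\eta^0)\le K_1t$, add $\eta^1\bowtie\eta^0$ and multiply $t$ by $\beta K_1$.

The sets stay $t$-independent. To see this, prescribe elements of the sets other than $Q_p$. For (a), apply the operation to witnesses that share the prescribed elements, and use (3).

For (b), choose $j$ such that, on this link, $c_0(1^j0^{k-j})=0$ and $c_0(1^{j+1}0^{k-j-1})=1$. As first argument of $c_0$, take a point of gap at most $K_1t$ that equals $\eta^1\bowtie\eta^0$ on $W_p$. As the other arguments, take witnesses with the prescribed elements, the first $j$ equal to $\eta^1$ on $W_p$ and the rest equal to $\eta^0$. The output equals $\eta^1\bowtie\eta^0$ on $W_p$. It has the prescribed elements by (2), and gap at most $\beta K_1t$ by (3).

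There are at most $\ell|C|^k$ steps, so at the end $K_1t\le K_2\delta\le1$. Each $Q_p$ is now closed. Its elements have $g_{W_p}\le t$, so it omits $\xi_p^1\bowtie\xi_p^0$ and is not a rectangle. Lemma 13(3) gives a link in $Q_p$, which is a $K_1t$-conflict because rule (b) does not apply. These $\ell$ links contradict Lemma 14. ■

Write $\mathrm{Near}(\Delta)=\{\mathbf x\in C^n:G(\mathbf x)\ge G^*-\Delta\}$.

**Theorem 16** *Let $P'=2K_2P=n^{O(1)}$. For every $\Delta>0$, the set $\mathrm{Near}(\Delta)$ is covered by $n^{O(\log n)}$ rectangles contained in $\mathrm{Near}(P'\Delta)$.*

**Proof** If $\Delta>G^*/(2K_2)$, the single rectangle $C^n$ works. Otherwise put $\delta=2\Delta/G^*\le1/K_2$, so that $f\le\delta$ on $\mathrm{Near}(\Delta)$. List all $K_2\delta$-conflicts. Their number is $M=n^{O(1)}$. A point *takes side* $i$ in a conflict if $\mathbf x_W=\xi^i$, and it may take neither side.

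We use the disambiguation argument of Alon et al. (2021). A set $A$ of points *shatters* a set of conflicts if every combination of their sides is taken by some point of $A$. Let $\mathrm{sh}(A)$ count the shattered sets, including the empty one when $A\neq\emptyset$. By Lemma 15, $\mathrm{sh}(\mathrm{Near}(\Delta))\le(M+1)^\ell$.

If $A^0,A^1$ are the parts of $A$ taking the two sides of a conflict, then
$$\mathrm{sh}(A)\ge\mathrm{sh}(A^0)+\mathrm{sh}(A^1).$$
Indeed, a set shattered by either part does not contain that conflict, and a set shattered by both can be extended by it. Call the side with smaller $\mathrm{sh}$ *light*, with ties going to side $0$.

Given $\mathbf x\in\mathrm{Near}(\Delta)$, start with $A=\mathrm{Near}(\Delta)$ and scan the list. Whenever $\mathbf x$ takes the currently light side of a conflict, record the conflict and shrink $A$ to that side. Each record at least halves $\mathrm{sh}(A)$, and $\mathbf x$ stays in $A$. So there are at most $\ell\log_2(M+1)$ records, and $n^{O(\log n)}$ possible sequences of records.

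Two points $\mathbf x,\mathbf x'$ with the same sequence go through the same sets $A$, so they never take opposite sides. Hence $g_W((\mathbf x\bowtie\mathbf x')_W)\le K_2\delta$ for all $|W|<k$. Lemma 12 now gives
$$G^*-G(\mathbf x\bowtie\mathbf x')\le G^*f(\mathbf x\bowtie\mathbf x')\le G^*PK_2\delta=P'\Delta.$$
For each sequence, take the rectangle spanned by the left and right parts of its points. ■

## 6. An Exact Algorithm for MAP at Bounded Treewidth

Like the methods of de Campos (2011, 2020) and Mauá and de Campos (2012), the algorithm passes lists of partial explanations up a tree. The pruning rule is different. Two candidates are compared only in the contexts where one of them is nearly optimal. Those contexts are known from a previous pass, made at half the precision.

Scale the potentials to integers. Compute $\sum_{\mathbf x}G(\mathbf x)$ and stop if it is zero. From a tree decomposition (Bodlaender, 1996), write variable elimination as a rooted binary tree with $N=b^{O(1)}$ nodes. Each query variable has one leaf, whose message is the indicator vector of its state. The other leaves hold potentials and evidence. Each internal node applies a bilinear map to the messages of its children, and the root returns $G(\mathbf x)$.

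Messages have dimension at most $s=|D|^{w+1}$. If $\mathbf u$ assigns the query variables below a node $v$ and $\mathbf y$ assigns the others, then
$$G(\mathbf u,\mathbf y)=\langle\mathrm{in}_v(\mathbf u),\mathrm{out}_v(\mathbf y)\rangle,\tag{5}$$
where $\mathrm{in}_v(\mathbf u)$ is the message at $v$ and $\mathrm{out}_v(\mathbf y)$ is a vector depending only on $\mathbf y$. So Theorem 16 applies at every node.

An *automaton* has a list $L_v$ at each node. It maps the assignments of each leaf into the list of that leaf, and at each internal node it maps pairs from the children's lists into $L_v$. It accepts those $\mathbf x$ that lead to a marked element of the root list.

**Algorithm MAPbyRefinement**

1. Let $\Delta$ be the least power of two with $\Delta\ge\sum_{\mathbf x}G(\mathbf x)$. Start with the trivial automaton, which accepts $S=C^n$. Let $q$ be the least even integer with $q\ge1+n\log_2|C|$.

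2. Put $\varepsilon=\Delta/(8N)$ and build a new automaton from the leaves up. The candidates at a leaf are its assignments (only the empty one if it has no query variable). The candidates at an internal node are the concatenations of one element from each child's new list. For each candidate $\mathbf u$ at $v$:

   (a) For each $\mathbf u'$ already in the new $L_v$, test whether $T(\mathbf u,\mathbf u')+T(\mathbf u',\mathbf u)\le\varepsilon^q$, where
   $$T(\mathbf u,\mathbf u')=\sum_{\mathbf y:\,(\mathbf u,\mathbf y)\in S}\big(G(\mathbf u,\mathbf y)-G(\mathbf u',\mathbf y)\big)^q.$$

   (b) If some $\mathbf u'$ passes, map $\mathbf u$ to it. Otherwise add $\mathbf u$ to $L_v$ and map it to itself.

3. Let $z$ be the largest value of $G$ in the new root list. If $\Delta\le1$, return an element attaining $z$.

4. Mark the root elements of value at least $z-5\Delta/8$. Let $S$ be the set accepted by the new automaton, halve $\Delta$, and go to step 2.

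**Theorem 17** *Let $\mathcal F$ be unfrustrated, and positive or with soft evidence. For every fixed $w$, MAPbyRefinement returns an optimal explanation in time $n^{O(\log n)}b^{O(1)}$.*

**Proof** Define
$$d(\mathbf u,\mathbf u')=\max\big\{|G(\mathbf u,\mathbf y)-G(\mathbf u',\mathbf y)|:(\mathbf u,\mathbf y)\in S\text{ or }(\mathbf u',\mathbf y)\in S\big\},$$
with $\max\emptyset=0$. The tested sum lies between $d^q$ and $2|C|^nd^q\le(2d)^q$. So passing the test implies $d\le\varepsilon$, and failing it implies $d>\varepsilon/2$.

*Correctness.* We show that each pass starts with
$$\mathrm{Near}(\Delta)\subseteq S\subseteq\mathrm{Near}(2\Delta).\tag{6}$$
This holds initially. The new automaton turns any $\mathbf x$ into a root element $\tilde{\mathbf x}$ by $N$ successive replacements. A replacement changes $G$ by at most $\varepsilon$ if the assignment before it or the one after it is in $S$.

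Suppose that $\mathbf x$ or $\tilde{\mathbf x}$ lies in $\mathrm{Near}(7\Delta/8)$, and follow the replacements from that end. Since $N\varepsilon=\Delta/8$, induction shows that all intermediate assignments lie in $\mathrm{Near}(\Delta)\subseteq S$. Therefore
$$|G(\mathbf x)-G(\tilde{\mathbf x})|\le\Delta/8.\tag{7}$$

By Lemma 10, $C^n$ contains an optimum, so $G^*-\Delta/8\le z\le G^*$. When $\Delta\le1$, integrality gives $z=G^*$.

If $\mathbf x\in\mathrm{Near}(\Delta/2)$, then (7) gives $G(\tilde{\mathbf x})\ge z-5\Delta/8$, so $\mathbf x$ is accepted. If $\mathbf x$ is accepted, then $\tilde{\mathbf x}\in\mathrm{Near}(3\Delta/4)$, and (7) gives $\mathbf x\in\mathrm{Near}(\Delta)$. This is (6) for $\Delta/2$.

*Size of the lists.* Fix a node $v$. By Theorem 16 and (6), $S$ is covered by $n^{O(\log n)}$ rectangles $U_j\times Y_j\subseteq\mathrm{Near}(2P'\Delta)$. For each $j$, choose from the vectors $\mathrm{out}_v(\mathbf y)$, $\mathbf y\in Y_j$, a basis of their span with maximum volume. By Cramer's rule, each of those vectors is a combination of the basis with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

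For each chosen $\mathbf y'$ and each integer $0\le i\le\lceil32sP'N\rceil$, consider the affine function
$$\mathbf m\ \mapsto\ \langle\mathbf m,\mathrm{out}_v(\mathbf y')\rangle-G^*+\frac{i\varepsilon}{2s}.$$
Suppose that all these functions have the same sign at $\mathrm{in}_v(\mathbf u)$ as at $\mathrm{in}_v(\mathbf u')$. Let $(\mathbf u,\mathbf y)\in S$ lie in rectangle $j$. For each $\mathbf y'$ chosen from $Y_j$, the value $G(\mathbf u,\mathbf y')$ lies in $[G^*-2P'\Delta,G^*]$. The thresholds cover this interval with spacing $\varepsilon/(2s)$, so $G(\mathbf u',\mathbf y')$ is within $\varepsilon/(2s)$ of it. By (5),
$$|G(\mathbf u,\mathbf y)-G(\mathbf u',\mathbf y)|\le\varepsilon/2.$$
The same holds with $\mathbf u$ and $\mathbf u'$ exchanged, so $d(\mathbf u,\mathbf u')\le\varepsilon/2$.

Distinct elements of $L_v$ failed the test against each other, so they have distinct sign vectors. Any $H$ affine functions on $\mathbb R^s$ produce $O(H^s)$ sign vectors (Matoušek, 2002). Hence $|L_v|\le n^{O(\log n)}b^{O(1)}$ in every pass, whatever the size of the previous automaton.

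*Cost of a test.* To compute $T(\mathbf u,\mathbf u')$, replace the subtree at $v$ by a leaf. Give it the message $\mathrm{in}_v(\mathbf u)-\mathrm{in}_v(\mathbf u')$ and the element that $\mathbf u$ reaches in the old automaton. For every node, every element of its old list, and every monomial of degree $q$ in the entries of the message, compute the sum of that monomial over the assignments reaching that element.

There are at most $(q+1)^s$ monomials. By bilinearity, each monomial at a node is a linear combination of products of one monomial of degree $q$ from each child. So these sums can be computed from the leaves up, with numbers of polynomial length. Adding the sums at the marked root elements gives $T(\mathbf u,\mathbf u')$.

A pass therefore takes time polynomial in $b$ and the list sizes, and there are $b^{O(1)}$ passes. ■

Theorems 6 and 17 together prove Theorem 4.

## 7. Conclusion

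For positive families, and for families with soft evidence, one property decides whether bounded treewidth rescues exact MAP. A frustrated family can encode the partition problem at constant width. For any other family, lists of quasi-polynomial size suffice at every precision. The attractive Potts model with three states is on the hard side, while suitably weighted attractive models on arbitrary finite lattices are on the easy side. The algorithm uses nothing about the family except the set $C$, and with $C=D$ it is correct on every network.

Several points remain open. We have not proved a polynomial running time. The only super-polynomial factor is the number of rectangles in Theorem 16, so a polynomial bound there would make the same algorithm polynomial. For families with zeros and without soft evidence, only the hardness half is proved. The width at which hardness begins depends on the family, so the theorem does not classify any particular width. Finally, we do not know whether frustration of a given finite family is decidable.

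## References

R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:183–185, 1978.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2021.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143:165–174, 1975.

L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science*, 8(1), 2012.

H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

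V. G. Bodnarchuk, L. A. Kaluzhnin, V. N. Kotov, and B. A. Romov. Galois theory for Post algebras I, II. *Cybernetics*, 5, 1969.

A. Bulatov and A. Hedayaty. Counting problems and clones of functions. *Journal of Multiple-Valued Logic and Soft Computing*, 18(2):117–138, 2012.

A. Bulatov and P. Jeavons. Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, TU Dresden, 2001.

J.-Y. Cai, X. Chen, and P. Lu. Non-negative weighted #CSPs: An effective complexity dichotomy. In *IEEE Conference on Computational Complexity (CCC)*, 2011. arXiv:1012.5659.

E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4):864–894, 1994.

V. Dalmau, A. Krokhin, and R. Manokaran. Towards a characterization of constant-factor approximable finite-valued CSPs. *Journal of Computer and System Sciences*, 97:14–27, 2018.

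C. P. de Campos. New complexity results for MAP in Bayesian networks. In *International Joint Conference on Artificial Intelligence (IJCAI)*, pages 2100–2106, 2011.

C. P. de Campos. Almost no news on the complexity of MAP in Bayesian networks. In *International Conference on Probabilistic Graphical Models (PGM)*, 2020.

M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

D. Geiger. Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27:95–100, 1968.

M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2):169–197, 1981.

V. Kolmogorov, A. Krokhin, and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing*, 46(3):1087–1110, 2017.

M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. In *International Colloquium on Automata, Languages and Programming (ICALP)*, 2015.

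J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

D. D. Mauá and C. P. de Campos. Anytime marginal MAP inference. In *International Conference on Machine Learning (ICML)*, pages 1471–1478, 2012.

J. D. Park. MAP complexity results and approximation methods. In *Conference on Uncertainty in Artificial Intelligence (UAI)*, pages 388–396, 2002.

J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 21:101–133, 2004.

J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.
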